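\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{fullpage}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{Remark}[Theorem]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}

\title{A short proof of the convergence of the Wigner-Ville spectrum\\
for continuous-time locally stationary processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bitter, Stelzer and Str\"oh showed that the Wigner-Ville spectrum of a continuous-time locally stationary process converges in mean square to the time-varying spectral density, provided that the transfer functions converge in $L^2$ at each fixed lag and are, together with their frequency derivatives, uniformly bounded in $L^2$. We give a short proof in the time domain, where one application of the Cauchy-Schwarz inequality dominates all local covariance functions at once. The proof still works if the two boundedness conditions are replaced by a uniform $L^2$ bound on the kernels multiplied by a weight $w(u)\geq1$ that is a non-decreasing function of $|u|$ and satisfies $1/w\in L^2$. For every such weight with $1/w\notin L^2$ we give a counterexample.
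\end{abstract}

\section{Introduction}\label{sec1}

A non-stationary time series has many time-varying spectral representations, so a spectral density read off from one of them need not be determined by the process. For locally stationary sequences in discrete time, Dahlhaus \cite[Theorem 2.2]{D1996} resolved this difficulty. Under smoothness assumptions he identified the density as the mean square limit of the Wigner-Ville spectrum (see \cite{MF1985}), which depends on the covariances alone. A version for linear processes can be found in \cite[Theorem 4.3]{D2012}, and related results concern functional time series \cite{vDE2018} and copula spectra \cite{BDHKV2016}.

Bitter, Stelzer and Str\"oh \cite{BSS2021} introduced locally stationary processes in continuous time. Their main theorem \cite[Theorem 5.2]{BSS2021} is the corresponding limit result. It assumes that the transfer functions converge in $L^2$ at each fixed lag, and that they and their frequency derivatives are uniformly bounded in $L^2$. Their proof, the only earlier one known to us, treats the covariances as oscillatory integrals. It obtains the square integrability of the spectral density from an $L^4$ estimate and that of the Wigner-Ville spectrum from an integration by parts. The error is then controlled by a second integration by parts and a truncation of the lag axis.

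In this paper, we prove the theorem in the time domain, where none of these four steps is needed. The boundedness assumptions imply that the moving average kernels, multiplied by $1+|u|$, are bounded in $L^2$. A covariance at lag $s$ is an integral over a product of two kernels evaluated at $u+s$ and $u$, and one of these points is at distance at least $|s|/2$ from the origin. So the Cauchy-Schwarz inequality bounds all covariances by a single square integrable function of $s$, and dominated convergence applies. The argument also shows how much decay of the kernels is required. Among the weights $w(u)\geq 1$ that are non-decreasing in $|u|$, exactly those with $1/w\in L^2$ can take the place of $1+|u|$.

The tools are classical. Passing to the covariances by Plancherel's theorem and letting $N\to\infty$ at each fixed lag is the scheme of \cite{D1996,BSS2021}. In discrete time it is standard to bound covariances through the decay of the moving average coefficients (see e.g. \cite{DP2009}, where the decay is assumed pointwise). The picture of two kernels sitting on distant parts of the noise appears in \cite{BSS2021} in connection with their Proposition 3.6. The inequality that we use for $w$ is of Peetre type and familiar from convolution estimates in weighted spaces (see e.g. \cite{G2006}). Our contribution is the resulting short proof, which relies on no result of \cite{BSS2021}, and the exact condition on the weight.

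The paper is organized as follows. Section \ref{sec2} recalls the setting. Section \ref{sec3} contains the theorem and its complete proof. In Section \ref{sec4}, which is not needed for that proof, we treat general weights and give an application to state space models.

\section{Preliminaries}\label{sec2}

We write $\norm{\cdot}_2$ for the norm of $L^2=L^2(\R)$, $\norm{\cdot}$ for the Euclidean norm and its operator norm, and $B'$ for the transpose of a vector $B$. The Fourier transform is $\widehat{k}(\mu)=\int_\R e^{-i\mu u}k(u)\,du$ for $k\in L^1$ and is extended to $L^2$ as usual. Plancherel's theorem states that it is a bijection of $L^2$ with $\norm{\widehat k}_2=\sqrt{2\pi}\,\norm{k}_2$.

\subsection{L\'evy processes and orthogonal random measures}

Let $L$ be a two-sided real L\'evy process with $E[L(1)]=0$ and $\Sigma_L=E[L(1)^2]\in(0,\infty)$. Integrals of real functions $\varphi,\psi\in L^2$ with respect to $L$ satisfy the isometry
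\begin{align}\label{eq:isometry}
\Cov\Big(\int_\R\varphi(u)L(du),\int_\R\psi(u)L(du)\Big)=\Sigma_L\int_\R\varphi(u)\psi(u)\,du.
\end{align}
The orthogonal random measure $\Phi_L$ of $L$ is characterized by $\int_\R\varphi\,d\Phi_L=\frac1{2\pi}\int_\R\widehat\varphi\,dL$ for $\varphi\in L^2$ (see \cite[Theorem 3.5]{MS2007} and its proof). By Fourier inversion, this means that
\begin{align}\label{eq:link}
\int_\R e^{i\mu\tau}\,\widehat k(\mu)\,\Phi_L(d\mu)=\int_\R k(\tau-u)L(du),\qquad k\in L^2,\ \tau\in\R.
\end{align}

\subsection{Locally stationary processes in continuous time}

\begin{Definition}[{\cite[Definitions 3.1 and 3.2]{BSS2021}}]\label{def:locstat}
For $N\in\N$ and $\tau,t\in\R$, let $g_N^0(\tau,\cdot)$ and $g(t,\cdot)$ be real functions in $L^2$, called kernels. Their Fourier transforms $A_N^0(\tau,\cdot)$ and $A(t,\cdot)$ are called transfer functions. The sequence
\begin{align}\label{eq:Y}
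Y_N(t)=\int_\R e^{i\mu Nt}A_N^0(Nt,\mu)\,\Phi_L(d\mu)=\int_\R g_N^0(Nt,Nt-u)L(du),\qquad t\in\R,
\end{align}
is locally stationary if $t\mapsto g(t,\cdot)$ is continuous in $L^2$ and $g_N^0(Nt,\cdot)\to g(t,\cdot)$ in $L^2$ for each $t$.
\end{Definition}

The two integrals in \eqref{eq:Y} agree by \eqref{eq:link}. By Plancherel's theorem, it is equivalent to prescribe transfer functions $a\in L^2$ with $a(-\mu)=\overline{a(\mu)}$ and to impose the two conditions on them.

\section{Time-varying spectrum}\label{sec3}

\begin{Definition}[{\cite[Definition 5.1]{BSS2021}}]\label{def:WV}
The Wigner-Ville spectrum and the time-varying spectral density of a locally stationary sequence are
\begin{align*}
f_N(t,\lambda)=\frac1{2\pi}\int_\R e^{-i\lambda s}\Cov\big(Y_N(t+\tfrac s{2N}),Y_N(t-\tfrac s{2N})\big)\,ds
\quad\text{and}\quad
f(t,\lambda)=\frac{\Sigma_L}{2\pi}|A(t,\lambda)|^2.
\end{align*}
\end{Definition}

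As in \cite{BSS2021}, the integral is a Fourier transform in the $L^2$ sense. The definition presupposes that the covariance is measurable in $s$, which holds for instance if $g_N^0$ is jointly measurable.

\begin{Theorem}\label{thm:main}
Let $\{Y_N\}_{N\in\N}$ be locally stationary and $t\in\R$. Suppose that, for some constant $K$,
\begin{enumerate}[label={(\alph*)}]
\item $\norm{A_N^0(Nt+\tfrac s2,\cdot)-A(t,\cdot)}_2\to0$ as $N\to\infty$ for every $s\in\R$,
\item $\norm{A_N^0(\tau,\cdot)}_2\leq K$ for all $\tau\in\R$, $N\in\N$ and
\item $A_N^0(\tau,\cdot)$ is differentiable with $\norm{\tfrac{d}{d\mu}A_N^0(\tau,\cdot)}_2\leq K$ for all $\tau\in\R$, $N\in\N$.
\end{enumerate}
Then $f_N(t,\cdot)$ and $f(t,\cdot)$ belong to $L^2$, and
\begin{align*}
\int_\R|f_N(t,\lambda)-f(t,\lambda)|^2\,d\lambda\underset{N\to\infty}{\longrightarrow}0.
\end{align*}
\end{Theorem}

\begin{Remark}
This contains \cite[Theorem 5.2]{BSS2021}, where (a) is assumed for all $t$, and (b) and (c) are also imposed on the limiting transfer function $A$. In particular, all representations of the same sequence that satisfy (a)--(c) yield the same $f(t,\cdot)$ almost everywhere.
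\end{Remark}

Condition (c) enters only through the following textbook fact, whose proof we include.

\begin{Lemma}\label{lem:moment}
If $k\in L^2$ and $a=\widehat k$ is differentiable with $\tfrac{da}{d\mu}\in L^2$, then
$2\pi\int_\R u^2|k(u)|^2\,du\leq\norm{\tfrac{da}{d\mu}}_2^2$.
\end{Lemma}

\begin{proof}
An everywhere differentiable function with locally integrable derivative is the integral of that derivative \cite[Theorem 7.21]{R1987}. Hence $\norm{a(\cdot+h)-a}_2\leq h\norm{\tfrac{da}{d\mu}}_2$ for $h>0$, by Minkowski's integral inequality. By Plancherel's theorem, this says that
\begin{align*}
2\pi\int_\R\Big|\frac{e^{-ihu}-1}{h}\Big|^2|k(u)|^2\,du\leq\norm{\tfrac{da}{d\mu}}_2^2.
\end{align*}
Let $h\downarrow0$ and apply Fatou's lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $k_{N,s}=g_N^0(Nt+\tfrac s2,\cdot)$, $k=g(t,\cdot)$ and $w(u)=1+|u|$. By Plancherel's theorem and Lemma \ref{lem:moment}, the assumptions give, for every $s\in\R$,
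\begin{align}\label{eq:kernels}
k_{N,s}\to k\ \text{ in }L^2\qquad\text{and}\qquad\norm{w\,k_{N,s}}_2\leq \frac{2K}{\sqrt{2\pi}}\leq K.
\end{align}
Let $c_N(s)$ be the covariance in Definition \ref{def:WV}. By \eqref{eq:isometry} and the continuity of the inner product,
\begin{align}\label{eq:cov}
c_N(s)=\Sigma_L\int_\R k_{N,s}(u+s)\,k_{N,-s}(u)\,du\ \underset{N\to\infty}{\longrightarrow}\ \Sigma_L\int_\R k(u+s)\,k(u)\,du=:c(s).
\end{align}
One of $|u+s|$ and $|u|$ is at least $|s|/2$, so $w(s/2)\leq w(u+s)\,w(u)$. The Cauchy-Schwarz inequality therefore yields
\begin{align}\label{eq:key}
|c_N(s)|\leq\frac{\Sigma_L\,\norm{w\,k_{N,s}}_2\,\norm{w\,k_{N,-s}}_2}{w(s/2)}\leq\frac{\Sigma_LK^2}{w(s/2)}.
\end{align}
As $1/w\in L^2$, the functions $c_N$ and $c$ lie in $L^2$, and $c_N\to c$ in $L^2$ by dominated convergence. Thus $f_N(t,\cdot)=\widehat{c_N}/2\pi$ converges in $L^2$ to $\widehat c/2\pi$.

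To compute $\widehat c$, apply Fatou's lemma along an almost everywhere convergent subsequence of $k_{N,0}$. This shows that $wk\in L^2$, so $k=(wk)(1/w)\in L^1$. Fubini's theorem now gives $\widehat c=\Sigma_L|\widehat k|^2=2\pi f(t,\cdot)$.
\end{proof}

\begin{Remark}
The proof requires no information on the transfer functions as $|\mu|\to\infty$. The argument in \cite{BSS2021} does, for its boundary terms and its $L^4$ estimate. In the version of April 2021 this is inferred from continuity and (square) integrability alone (see Lemma 5.4 there), which does not suffice. For example, a continuous function made of triangles of height $n$ and width $n^{-4}$ at the integers $n\geq1$ lies in $L^1\cap L^2$, but is unbounded and not in $L^4$. Those steps can be repaired by means of (c). In the time domain they do not occur.
\end{Remark}

\section{Weighted conditions on the kernels}\label{sec4}

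\subsection{Admissible weights}

We call $w:\R\to[1,\infty)$ a weight if it is even and non-decreasing on $[0,\infty)$, and consider the condition
\begin{align}\label{eq:W}
\sup_{N\in\N,\ \tau\in\R}\norm{w\,g_N^0(\tau,\cdot)}_2<\infty.
\end{align}

\begin{Theorem}\label{thm:weights}
Let $w$ be a weight.
\begin{enumerate}[label={(\roman*)}]
\item If $1/w\in L^2$, then Theorem \ref{thm:main} holds with \eqref{eq:W} in place of (b) and (c).
\item If $1/w\notin L^2$, then there is a locally stationary sequence that satisfies \eqref{eq:W}, and (a) for all $t$, for which $f_N(0,\cdot),f(0,\cdot)\in L^2$ but $\norm{f_N(0,\cdot)-f(0,\cdot)}_2\to\infty$.
\end{enumerate}
\end{Theorem}

\begin{proof}
(i) With $K$ the supremum in \eqref{eq:W}, we have $k_{N,s}\to k$ in $L^2$ and $\norm{w\,k_{N,s}}_2\leq K$. After \eqref{eq:kernels}, the proof of Theorem \ref{thm:main} uses only these two facts and that $w$ is a weight with $1/w\in L^2$.

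(ii) We add a faint echo to a stationary moving average. Let $k=\ind_{[0,1]}$ and
\begin{align}\label{eq:echo}
b_N(s)=\frac{\ind_{[0,R_N]}(s)}{N\,w(s+1)},\qquad g_N^0(\tau,u)=k(u)+b_N(2\tau)\,k(u-2\tau),\qquad g(t,\cdot)=k.
\end{align}
Since $1/w\notin L^2$, we can choose $R_N<\infty$ such that $\norm{b_N}_2=N$. For all $\tau$ we have
\begin{align*}
\norm{g_N^0(\tau,\cdot)-k}_2\leq\frac1N\qquad\text{and}\qquad\norm{w\,g_N^0(\tau,\cdot)}_2\leq w(1)+1,
\end{align*}
which gives local stationarity, (a) and \eqref{eq:W}. Now take $t=0$ and $s>0$. Then $k_{N,-s}=k$ and $k_{N,s}(u+s)=k(u+s)+b_N(s)k(u)$. As $c_N$ and $c$ are even, the formulas for them in \eqref{eq:cov} give
\begin{align}\label{eq:echocov}
c_N(s)-c(s)=\Sigma_L\,b_N(|s|),\qquad s\neq0.
\end{align}
Both functions are bounded with compact support, and $\widehat c=2\pi f(0,\cdot)$ because $k\in L^1$. Plancherel's theorem yields $\norm{f_N(0,\cdot)-f(0,\cdot)}_2^2=\Sigma_L^2N^2/\pi$.
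\end{proof}

\begin{Remark}
\begin{enumerate}[label={(\arabic*)}]
\item The weight $(1+|u|)^\alpha$, $\alpha\geq0$, is admissible if and only if $\alpha>1/2$. Conditions (b) and (c) give $\alpha=1$. The case $\alpha=0$ shows that (c) cannot simply be omitted.
\item Under (a)--(c), the spectra need not converge at every frequency. Use \eqref{eq:echo} with $w(u)=1+|u|$, now choosing $R_N$ such that $\int_\R b_N(s)\,ds=N$. The kernels have compact support, so the transfer functions are smooth, and \eqref{eq:W} gives (b) and (c). The functions $f_N(0,\cdot)$ and $f(0,\cdot)$ are continuous, but $f_N(0,0)-f(0,0)=\Sigma_LN/\pi$ by \eqref{eq:echocov}.
\end{enumerate}
\end{Remark}

\subsection{Time-varying state space models}

For state space models, condition \eqref{eq:W} can be read off from the kernels, and no transfer function has to be differentiated. Let $\mathcal A:\R\to\R^{p\times p}$ and $B,C:\R\to\R^p$ be continuous. Denote by $\Psi_{N,t}(r,r_0)$ the solution of $\frac d{dr}\Psi=\mathcal A(t+\frac rN)\Psi$ that equals the identity matrix at $r=r_0$. Following \cite[Definition 4.10]{BSS2021}, define $Y_N$ by \eqref{eq:Y} with
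\begin{align*}
g_N^0(Nt,u)=\ind_{\{u\geq0\}}B(t)'\,\Psi_{N,t}(0,-u)\,C(t-\tfrac uN)
\quad\text{and}\quad
g(t,u)=\ind_{\{u\geq0\}}B(t)'e^{\mathcal A(t)u}C(t).
\end{align*}
The next result contains \cite[Corollary 5.5]{BSS2021}.

\begin{Corollary}
Suppose that $B$ and $C$ are bounded and that there are $\gamma,\delta>0$ with $\norm{\Psi_{N,t}(r,r_0)}\leq\gamma e^{-\delta(r-r_0)}$ for all $N\in\N$, $t\in\R$ and $r\geq r_0$. Then $\{Y_N\}_{N\in\N}$ is locally stationary, and $f_N(t,\cdot)\to f(t,\cdot)$ in $L^2$ for every $t\in\R$.
\end{Corollary}

\begin{proof}
All kernels $g_N^0(\tau,\cdot)$ are dominated by one multiple of $\ind_{\{u\geq0\}}e^{-\delta u}$, so \eqref{eq:W} holds with $w(u)=1+|u|$. Fix $s,t\in\R$ and $u\geq0$, and put $t_N=t+\frac s{2N}$. Variation of constants gives
\begin{align*}
\Psi_{N,t_N}(0,-u)-e^{\mathcal A(t)u}=\int_{-u}^0\Psi_{N,t_N}(0,r)\big[\mathcal A(t_N+\tfrac rN)-\mathcal A(t)\big]e^{\mathcal A(t)(r+u)}\,dr\underset{N\to\infty}{\longrightarrow}0,
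\end{align*}
since the bracket tends to zero uniformly on $[-u,0]$. Hence $g_N^0(Nt_N,\cdot)\to g(t,\cdot)$ pointwise, and $g(t,\cdot)$ has the same majorant. Dominated convergence now gives both (a) and the $L^2$-continuity of $t\mapsto g(t,\cdot)$. So the sequence is locally stationary, and Theorem \ref{thm:weights}(i) applies.
\end{proof}

\begin{thebibliography}{10}

\bibitem{BDHKV2016}
\textsc{Birr, S., Dette, H., Hallin, M., Kley, T., and Volgushev, S.}
On Wigner-Ville spectra and the unicity of time-varying quantile-based spectral densities. arXiv:1611.07253 (2016).

\bibitem{BSS2021}
\textsc{Bitter, A., Stelzer, R., and Str\"oh, B.}
Continuous-time locally stationary time series models. arXiv:2104.13796 (2021); published in \emph{Adv. in Appl. Probab.} (2023). All numbering and comments refer to the arXiv version of April 2021.

\bibitem{D1996}
\textsc{Dahlhaus, R.}
On the Kullback-Leibler information divergence of locally stationary processes. \emph{Stochastic Process. Appl. 62} (1996), 139--168.

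\bibitem{D2012}
\textsc{Dahlhaus, R.}
Locally stationary processes. In \emph{Time Series Analysis: Methods and Applications}, Handbook of Statistics 30. Elsevier, 2012. arXiv:1109.4174.

\bibitem{DP2009}
\textsc{Dahlhaus, R., and Polonik, W.}
Empirical spectral processes for locally stationary time series. \emph{Bernoulli 15} (2009), 1--39.

\bibitem{G2006}
\textsc{Gr\"ochenig, K.}
Weight functions in time-frequency analysis. arXiv:math/0611174 (2006).

\bibitem{MS2007}
\textsc{Marquardt, T., and Stelzer, R.}
Multivariate CARMA processes. \emph{Stochastic Process. Appl. 117} (2007), 96--120.

\bibitem{MF1985}
\textsc{Martin, W., and Flandrin, P.}
Wigner-Ville spectral analysis of nonstationary processes. \emph{IEEE Trans. Acoust. Speech Signal Process. 33} (1985), 1461--1470.

\bibitem{R1987}
\textsc{Rudin, W.}
\emph{Real and Complex Analysis}, 3rd ed. McGraw-Hill, New York, 1987.

\bibitem{vDE2018}
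\textsc{van Delft, A., and Eichler, M.}
Locally stationary functional time series. \emph{Electron. J. Stat. 12} (2018), 107--170.

\end{thebibliography}

\end{document}
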